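# A Folk Theorem for Strict Local Optima in Large Mean-Variance Team Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential policy iteration for mean-variance team stochastic games stops at stationary points, which under additional conditions are Nash equilibria or strict local optima. We ask what these properties imply about performance. Our teams consist of $N$ independent copies of a finite Markov decision process, whose rewards are added and whose joint state is observed by all agents. We assume positive transition probabilities and, in every state, at least two actions, with distinct transition laws. For almost every reward function and all large $N$, we construct a policy with variance of order $N^2$ from which every stationary deviation by a small fixed fraction of the agents strictly lowers the mean and strictly raises the variance. It is a strict Nash equilibrium and a strict local optimum for all risk weights at once, although independent operation has variance $O(N)$. If actions affect rewards only through a linear function of the transition law, and the mean is not constant, such policies asymptotically attain every feasible mean-variance pair, including the worst. We also show that when $k$ agents update jointly, the worst variance at a fixed point is $\Theta(N+(N-k)^2)$ for each fixed positive risk weight. We apply the construction to a perturbed microgrid storage model.

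## 1 Introduction

A team stochastic game is a stochastic game (Shapley, 1953) in which all agents have the same objective. The joint action space grows exponentially with the team, so algorithms commonly improve the policy of one agent at a time. Such methods are monotone, and they stop when no single agent has an improving direction.

Hu and Xia (2025) develop this approach for long-run mean-variance team stochastic games (MV-TSGs), extending the single-agent theory of Xia (2020). Their Mean-Variance Multi-Agent Policy Iteration (MV-MAPI) reaches a first-order stationary point, and a modified version escapes certain saddle points. They give conditions under which the output is a local Nash equilibrium (NE) or an NE. They assess its quality by showing that strict local NEs are strict local optima. One might hope to turn this into a bound on the loss of performance, perhaps after requiring an exact NE, varying the risk weight, or updating several agents together.

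Suboptimal fixed points are known in particular small games. The example of Bertsekas (2019) is a two-agent coordination problem, and that of Zhang et al. (2026) has separate rewards but coupled transitions. The microgrid application of Hu and Xia looks much more favorable, because each agent controls its own chain and the rewards are simply added. For separately controlled chains, Zhang et al. (2023) bound the price of anarchy, and Xia (2025) studies a variance criterion. Both restrict each agent to its own state. In an MV-TSG, every agent observes the joint state.

Folk theorems explain how a large range of outcomes can be sustained in equilibrium (Fudenberg et al., 1994; Dutta, 1995; Hörner et al., 2011). They use history-dependent strategies and conditions on the payoff set that exclude a common objective. Wen (1994) allows common payoffs when actions are perfectly observed. Barlo et al. (2009) encode the relevant history in the last action profile. Doncel et al. (2019) sustain a punishment in a Markov equilibrium of an example whose state records the actions. In our setting policies have no memory, actions are not observed, and their effect on the state may be arbitrarily weak.

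In this paper, we show that a large team can nevertheless sustain very poor outcomes. Our contributions are twofold.

First, we fix any local model with positive transitions and distinguishable actions (Assumption 1). We identify a region of normalized mean-variance pairs, which has nonempty interior for almost every reward function. For large $N$, each interior point is attained, up to an exponentially small error, by doubly exponentially many deterministic stationary policies. Each of them is strictly better, in both mean and variance, than every stationary deviation by a small fixed fraction of the team (Theorem 1). For a class that includes state-dependent rewards and storage rewards, the region is the whole limiting feasible region, provided the mean is not constant (Corollary 1). None of the strengthenings above, with coalitions of size $o(N)$, then excludes asymptotically worst performance.

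Second, we determine what larger joint updates achieve. Over local models with rewards in $[0,1]$, and for a fixed positive risk weight, the worst variance at a fixed point of $k$-agent updates is $\Theta(N+(N-k)^2)$. We obtain the leading constant when $\sqrt N\ll N-k\ll N$ (Theorem 2). Hence the stopping rule guarantees variance $O(N)$ exactly when all but $O(\sqrt N)$ agents update together.

The construction combines several known ideas: promised continuation values (Abreu et al., 1990), statistical review of behavior (Radner, 1985), tournaments used as bounded time-stamps (Erdős, 1963; Israeli and Li, 1993), and approximate purification (Aumann et al., 1983). The main work is to store a promise in a state that the agents can barely move, and to obtain exact strict inequalities at every state.

Section 2 introduces the model. Section 3 gives the folk theorem, and Section 4 treats joint updates. Section 5 considers microgrids, and Section 6 concludes. The longer proofs are in the Appendix.

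### 1.1 Notations

We write $\Delta(Y)$ for the distributions on a finite set $Y$, and $[K]=\{1,\dots,K\}$. Distributions are row vectors and functions are column vectors. The Euclidean norm is $|\cdot|$, the closed disc of radius $\rho$ about the origin of $\mathbb R^2$ is $\mathbb B(\rho)$, and $\mathbf 1=(1,1)$. The number of coordinates in which joint actions $a,a'$ differ is $d_H(a,a')$.

We write $y\approx y'$ if $|y-y'|\le e^{-\Omega(N)}$. In Section 3, implied constants may depend on the local model and the target, but not on $N$, states or actions. We use Hoeffding's inequality in the following form: a sum of independent variables with ranges of lengths $l_i$ differs from its mean by at least $t$ with probability at most $2\exp(-2t^2/\sum_i l_i^2)$.

## 2 Problem Setting

A *local model* has a finite state set $X$, finite action sets $B(x)$, transition probabilities $p(y|x,b)$ and rewards $u(x,b)\in[0,1]$. We make the following assumption throughout.

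**Assumption 1.** There is $\kappa>0$ with $p(y|x,b)\ge\kappa$ for all $x,b,y$. Every state has at least two actions, and different actions at the same state have different laws $p(\cdot|x,b)$.

The $N$-agent game has state space $\mathcal S=X^N$, with

$$
P(s'|s,a)=\prod_{i=1}^N p(s_i'|s_i,a_i),\qquad r(s,a)=\sum_{i=1}^N u(s_i,a_i).
$$

We abbreviate $P(\cdot|s,a)$ to $P_{s,a}$. Agent $i$ draws its action from a stationary policy $\mu_i(\cdot|s)$, independently of the other agents. Let $\mathcal U$ be the set of these joint policies and $\mathcal D$ its deterministic subset. Each $\mu\in\mathcal U$ has a positive transition matrix $P^\mu$ and a positive invariant distribution $\pi^\mu$. Let $\eta^\mu$ and $\zeta^\mu$ be the steady-state mean and variance of $r$. For a risk weight $\beta\ge0$, the objective is

$$
J(\mu)=\eta^\mu-\beta\zeta^\mu .
$$

If each agent uses only its own state, the local rewards are independent in steady state, so $\zeta^\mu\le N/4$.

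Consider a scalar or vector stage reward $\psi(s,a)$. Let $g^\mu$ be its steady-state mean, let $\psi^\mu(s)$ be its expectation at $s$ under $\mu$, and let $V^\mu$ solve the Poisson equation $V^\mu=\psi^\mu-g^\mu+P^\mu V^\mu$. The advantage function is

$$
A^\mu(s,a)=\psi(s,a)-g^\mu+P_{s,a}V^\mu-V^\mu(s).
$$

Invariance of $\pi^{\mu'}$ gives

$$
g^{\mu'}-g^\mu=\mathbb E_{s\sim\pi^{\mu'},\,a\sim\mu'}[A^\mu(s,a)]. \tag{1}
$$

Let $A_f^\mu$ be the advantage function of the surrogate reward $f=r-\beta(r-\eta^\mu)^2$. Applying (1) to $f$ gives the difference formula of Hu and Xia (2025, Lemma 1):

$$
J(\mu')-J(\mu)=\mathbb E_{s\sim\pi^{\mu'},\,a\sim\mu'}[A_f^\mu(s,a)]+\beta(\eta^{\mu'}-\eta^\mu)^2. \tag{2}
$$

MV-MAPI lets each agent in turn maximize $A_f^\mu$ over its own action, keeping the current action in a tie. The modified algorithm also examines the tied alternatives. The next definition describes the fixed points when any $k$ agents may maximize jointly.

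**Definition 1.** A policy $\mu\in\mathcal D$ is *$k$-stationary* if $A_f^\mu(s,a)\le0$ whenever $d_H(a,\mu(s))\le k$.

The policies of our main theorem have a much stronger property, which does not involve $\beta$.

**Definition 2.** Let $1\le k\le N$ be real. A policy $\mu\in\mathcal D$ is *$k$-locked* if $\eta^{\mu'}<\eta^\mu$ and $\zeta^{\mu'}>\zeta^\mu$ for every $\mu'\in\mathcal U\setminus\{\mu\}$ such that

$$
\sum_{i=1}^N\big(1-\mu_i'(\mu_i(s)|s)\big)\le k\qquad\text{for all }s\in\mathcal S. \tag{3}
$$

The sum in (3) is the expected number of deviating agents. Their identities may depend on the state.

**Lemma 1.** *Let $\mu$ be $k$-locked. The following statements hold for every $\beta\ge0$.*

1. *Any change of policy by at most $k$ agents strictly lowers $J$. In particular, $\mu$ is a strict NE.*
2. *The policy $\mu$ is a strict local maximum of $J$ on $\mathcal U$. Replacing every $\mu_i$ by $(1-\delta)\mu_i+\delta\mu_i'$ strictly lowers $J$ for all $\mu'\ne\mu$ and $0<\delta\le k/N$.*
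3. *We have $A_f^\mu(s,a)<0$ whenever $1\le d_H(a,\mu(s))\le k$. Hence MV-MAPI, its modified version and its $k$-agent version all stop at $\mu$, in any update order.*

*Proof.* The policies in the first two statements satisfy (3), as do all policies near $\mu$. For the third, apply (2) to the policy that plays $a$ at $s$ and agrees with $\mu$ elsewhere. This gives $\pi^{\mu'}(s)A_f^\mu(s,a)\le J(\mu')-J(\mu)<0$. ∎

## 3 Performance of Strict Local Optima

In this section, we first describe the attainable region and state the main theorem. We then construct the policies and analyze their advantage functions.

### 3.1 The Attainable Mean-Variance Region

A *rule* $\sigma$ selects an action $\sigma(x)\in B(x)$ at each local state. It has a transition matrix $p_\sigma$ and a reward vector $u_\sigma$. We call $\sigma$ *exposed* if there is $h_\sigma\in[-1,1]^X$ such that $\sigma(x)$ is the unique maximizer of $b\mapsto p(\cdot|x,b)h_\sigma$ for every $x$. Let $\Sigma$ be the set of exposed rules. Fix the vectors $h_\sigma$ and a constant $\chi>0$ with

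$$
\chi\le\big(p(\cdot|x,\sigma(x))-p(\cdot|x,b)\big)h_\sigma\le2\qquad(\sigma\in\Sigma,\ b\ne\sigma(x)). \tag{4}
$$

Call $h\in[-1,1]^X$ *generic* if, at each $x$, the numbers $p(\cdot|x,b)h$ are distinct. By Assumption 1, this excludes only finitely many hyperplanes. Fix a generic $h$, and let $\sigma_+$ and $\sigma_-$ be its maximizing and minimizing rules. Both are exposed, and they differ at every state.

For $\lambda\in\Delta(\Sigma)$, put $p_\lambda=\sum_\sigma\lambda_\sigma p_\sigma$ and $u_\lambda=\sum_\sigma\lambda_\sigma u_\sigma$. An *invariant pair* is a random element $(m,\lambda)$ of $\Delta(X)\times\Delta(\Sigma)$ such that $mp_\lambda$ has the same law as $m$. It describes a steady state of an infinite population. Define

$$
\mathcal R=\big\{\big(\mathbb E[mu_\lambda],\operatorname{Var}(mu_\lambda)\big):(m,\lambda)\text{ is an invariant pair}\big\}.
$$

We compare $\mathcal R$ with the *limiting feasible region* $\mathcal F$. This is the set of all limits of $(\eta^{\mu}/N,\zeta^{\mu}/N^2)$ along sequences of team sizes $N\to\infty$ and arbitrary policies $\mu\in\mathcal U$.

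We call the reward *transition-determined* if there are $u_0,u_1\in\mathbb R^X$ with

$$
u(x,b)=u_0(x)+p(\cdot|x,b)u_1. \tag{5}
$$

This covers every reward that depends only on the state, as well as the storage reward of Section 5. The following proposition is proved in Appendix A.1.

**Proposition 1.**

1. *The set $\mathcal R$ is compact. If its interior is nonempty, it is the closure of its interior.*
2. *For each $p$, the interior of $\mathcal R$ is nonempty for all $u$ outside one hyperplane.*
3. *Under (5), $\mathcal F\subseteq\mathcal R$. If, in addition, two rules have different average rewards, the interior of $\mathcal R$ is nonempty.*

**Theorem 1.** *Fix a local model satisfying Assumption 1 and an interior point $(\eta_0,\zeta_0)$ of $\mathcal R$. There is $\alpha>0$ such that, for all sufficiently large $N$, at least $\exp(\Omega(|X|^N))$ policies $\mu\in\mathcal D$ are $\alpha N$-locked and satisfy*

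$$
\Big|\frac{\eta^\mu}{N}-\eta_0\Big|+\Big|\frac{\zeta^\mu}{N^2}-\zeta_0\Big|\le e^{-\Omega(N)}.
$$

**Corollary 1.** *Under Assumption 1, the following statements hold.*

1. *For each $p$, all $u$ outside one hyperplane, and all large $N$, there are $\Omega(N)$-locked policies whose variance is $\Omega(N^2)$ and whose mean is $\Omega(N)$ below the largest mean.*
2. *Suppose that (5) holds and that two rules have different average rewards. Then $\mathcal F=\mathcal R$. For any sequence $1\le k_N=o(N)$, every point of $\mathcal F$ is the limit of the normalized means and variances of $k_N$-locked policies $\mu^{(N)}$. One such sequence satisfies*

$$
\frac{J(\mu^{(N)})}{\min_{\mu\in\mathcal U}J(\mu)}\longrightarrow1\qquad\text{for every fixed }\beta>0.
$$

*Proof.* An interior point has $\zeta_0>0$, and some other interior point has a larger first coordinate. Applying Theorem 1 to both gives the first statement.

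For the second, approximate a given point of $\mathcal R$ by interior points. Theorem 1 applies to each of them, with $k_N\le\alpha N$ for large $N$, so a diagonal sequence converges to the given point. Together with Proposition 1, this gives $\mathcal F=\mathcal R$. Finally, let $\zeta_*>0$ be the largest second coordinate in $\mathcal R$. Since $0\le\eta^\mu\le N$, we have $\min J=-(\beta\zeta_*+o(1))N^2$. A sequence of locked policies with normalized variance tending to $\zeta_*$ has the same asymptotic value. ∎

**Remark 1.** Some effect of actions on transitions is necessary. If $p$ does not depend on the action, a locked policy must maximize each $u(s_i,\cdot)$, and its variance is at most $N/4$.

The constant $\alpha$ must also depend on the target in general. Let $\eta_{\min}<\eta_{\max}$ be the extreme average rewards of the local model. Any $k$ agents can secure a team mean of at least $k\eta_{\max}+(N-k)\eta_{\min}$. Hence $\alpha\le(\eta_0-\eta_{\min})/(\eta_{\max}-\eta_{\min})$.

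### 3.2 Construction of the Policies

The joint state will carry a two-dimensional promise about future rewards and future squared deviations. A deviation lowers the expectation of a score computed from the next state. A lower score worsens both components of the promise, and the policy then delivers the worse promise.

Fix an interior point $(\eta_0,\zeta_0)$ of $\mathcal R$, and define

$$
\varphi(z)=\big(z-\eta_0,\ \zeta_0-(z-\eta_0)^2\big),\qquad z\in[0,1].
$$

Each coordinate of $\varphi$ is 2-Lipschitz, $\varphi$ is 3-Lipschitz, and $|\varphi|\le2$. The map $(\eta,\zeta)\mapsto(\eta-\eta_0,\ \zeta_0-\zeta-(\eta-\eta_0)^2)$ is a homeomorphism of the plane. Therefore there is $\rho\in(0,1]$ such that

$$
\mathbb B(2\rho)\subseteq\{\mathbb E\,\varphi(mu_\lambda):(m,\lambda)\text{ is an invariant pair}\}. \tag{6}
$$

Set

$$
M=\frac4\chi,\qquad \varepsilon=\frac{\rho}{8(1+2M+12/\kappa)}.
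$$

The first lemma gives sets of promises that an infinite population can keep with room to spare. Its proof is in Appendix A.2.

**Lemma 2.** *There are a constant $R_0$ and compact convex sets $\mathcal W(m)$, $m\in\Delta(X)$, with the following properties.*

1. *$\mathbb B(2M)\subseteq\mathcal W(m)\subseteq\mathbb B(R_0)$.*
2. *The Hausdorff distance between $\mathcal W(m)$ and $\mathcal W(m')$ is at most $(3/\kappa)\|m-m'\|_1$.*
3. *For every $w\in\mathcal W(m)$ and unit vector $e$, there are $\lambda\in\Delta(\Sigma)$ and $w'\in\mathcal W(mp_\lambda)$ with $e\cdot(\varphi(mu_\lambda)+w')\ge e\cdot w+\rho$.*

Next, a small part of the team must write a message into the next state. The agents may be unable to erase earlier messages, and the reader does not know the previous state. The following lemma, proved in Appendix A.3, overcomes both difficulties.

**Lemma 3.** *Let $\Theta$ be a finite set of messages. There are constants $K$ and $\alpha_0\in(0,\varepsilon/3]$, and a labeling of the codewords $c\in[K]$ by messages, for which the following holds for all large $N$. There exist a set $I$ of at most $\varepsilon N$ agents, rules $\sigma_i^c\in\{\sigma_+,\sigma_-\}$ for $i\in I$, sets $C(s)\subseteq[K]$, and a decoder $\operatorname{dec}:\mathcal S\to[K]\cup\{\bot\}$ such that:*

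1. *For any two states $s,\tilde s$, every message labels some codeword in $C(s)\cap C(\tilde s)$.*
2. *If $c\in C(s)$, and $a_i=\sigma_i^c(s_i)$ for all but at most $\alpha_0N$ agents in $I$, then $P_{s,a}\{\operatorname{dec}\ne c\}\le e^{-\Omega(N)}$.*
3. *If $c\ne c'$, then $\sigma_i^c\ne\sigma_i^{c'}$ for some $i\in I$.*

Let $G=\lceil8(|X|+1)/\varepsilon^2\rceil$, and let $\mathcal O$ be a finite $\varepsilon$-net of $\mathbb B(R_0+2M)$ containing $0$. Apply Lemma 3 with $\Theta=\Sigma^G\times\mathcal O$. Divide the agents outside $I$ into $G$ groups, each of size at most $2N/G$.

If $c$ has label $(\tau,o)$, put $\sigma_i^c=\tau_l$ for every agent $i$ in group $l$. Each codeword now prescribes a joint action, a score and a promise:

$$
a^c(s)=\big(\sigma_i^c(s_i)\big)_{i\le N},\qquad Z_c(s')=\frac1N\sum_{i=1}^N h_{\sigma_i^c}(s_i'),\qquad W_c(s')=o+MZ_c(s')\mathbf 1.
$$

Let $m(s)\in\Delta(X)$ be the empirical distribution of $s$. The promise carried by $s$ is

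$$
W(s)=\begin{cases}W_c(s),&\text{if }\operatorname{dec}(s)=c\in[K]\text{ and }\operatorname{dist}\big(W_c(s),\mathcal W(m(s))\big)\le\rho/4,\\ 0,&\text{otherwise.}\end{cases}
$$

Thus $W(s)$ is always within $\rho/4$ of $\mathcal W(m(s))$. We also define

$$
\bar m_c(s)=P_{s,a^c(s)}\,m,\qquad \bar w_c(s)=P_{s,a^c(s)}W_c,\qquad Y_c(s)=\varphi\big(r(s,a^c(s))/N\big)+\bar w_c(s).
$$

The functions $W$, $W_c$ and $Y_c$ are bounded uniformly in $N$. Call $c$ *usable at $s$* if $c\in C(s)$ and $\bar w_c(s)$ is within $\rho/8$ of $\mathcal W(\bar m_c(s))$.

Every promise can be kept by a lottery over usable codewords, as the next lemma shows. Its proof is in Appendix A.4.

**Lemma 4.** *There is $q_0>0$ such that the following statements hold for all large $N$.*

1. *If $c$ is usable at $s$ and $d_H(a,a^c(s))\le\alpha_0N$, then $P_{s,a}W\approx P_{s,a}W_c$.*
2. *Each state has at least two usable codewords, and any two states have one in common.*
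3. *For each $s$, there is a distribution $q(\cdot|s)$ on the usable codewords that gives each of them probability at least $q_0$ and satisfies $\sum_cq(c|s)Y_c(s)=W(s)$.*

This lottery would require common randomness, which the game does not provide. We therefore draw its outcome once for each state and fix the result. The following lemma is proved in Appendix A.5.

**Lemma 5.** *For all large $N$, there are at least $\exp(\Omega(|\mathcal S|))$ distinct policies $\mu(s)=a^{c(s)}(s)$, with $c(s)$ usable at $s$, that have the following two properties.*

1. *The function $U(s)=Y_{c(s)}(s)$ satisfies $P_{s,a}U\approx P_{s,a}W$ for all $s,a$.*
2. *For every $\psi:\mathcal S\to\mathbb R$, we have $\sum_{t\ge0}\|(P^\mu)^t\psi-\pi^\mu\psi\|_\infty\le N^{O(1)}\|\psi\|_\infty$.*

### 3.3 Analysis of the Constructed Policies

*Proof of Theorem 1.* Take a policy $\mu$ from Lemma 5. Let $g=(g_1,g_2)$ and $A=(A_1,A_2)$ be its mean and advantage function for the vector reward $\varphi(r/N)$. Then

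$$
\eta^\mu/N=\eta_0+g_1,\qquad \zeta^\mu/N^2=\zeta_0-g_2-g_1^2. \tag{7}
$$

The same identities hold for any other policy, with its own mean vector.

*Step 1: the value function.* By Lemmas 4(1) and 5(1),

$$
P_{s,a}U\approx P_{s,a}W_{c(s)}\qquad\text{whenever }d_H(a,\mu(s))\le\alpha_0N. \tag{8}
$$

Put $\varphi^\mu(s)=\varphi(r(s,\mu(s))/N)$ and $\psi=\varphi^\mu+P^\mu U-U$. The definition of $U$ and (8) give $\psi\approx0$. Hence $g=\pi^\mu\psi\approx0$, and (7) gives the stated mean and variance.

The function

$$
V=U+\sum_{t\ge0}\big((P^\mu)^t\psi-g\big)
$$

solves the Poisson equation. Lemma 5(2), applied to each coordinate, gives $V\approx U$.

*Step 2: the advantages.* Let $k=d_H(a,\mu(s))$ satisfy $1\le k\le\alpha_0N$. By Step 1,

$$
A(s,a)\approx\big[\varphi(r(s,a)/N)-\varphi^\mu(s)\big]+M\big[(P_{s,a}-P_{s,\mu(s)})Z_{c(s)}\big]\mathbf 1.
$$

Each coordinate of the first bracket has absolute value at most $2k/N$. By (4), the second bracket lies in $[-2k/N,-\chi k/N]$. We have $M\chi=4$, and the approximation error is below $1/N$ for large $N$. Consequently there is a constant $C\ge1$ with

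$$
-Ck/N\le A_l(s,a)\le-k/N,\qquad l=1,2. \tag{9}
$$

Since $V$ is bounded, we may enlarge $C$ so that $|A_l(s,a)|\le C$ for all $s,a$.

*Step 3: deviations.* Set $\alpha=\min\{\alpha_0/2,\ 1/(32C^2)\}$, and let $\mu'\ne\mu$ satisfy (3) with bound $\alpha N$. At a state $s$, the number $k$ of deviating agents is a sum of independent indicators with mean $\bar k(s)\le\alpha_0N/2$. By independence and Hoeffding's inequality,

$$
\mathbb E[k;\,k>\alpha_0N]=\sum_i\Pr(i\text{ deviates})\Pr(\text{more than }\alpha_0N-1\text{ others deviate})\le\bar k(s)\,e^{-\Omega(N)}.
$$

Together with (9), this shows that, for large $N$,

$$
-2C\bar k(s)/N\le\mathbb E_{a\sim\mu'}A_l(s,a)\le-\bar k(s)/(2N).
$$

Put $D=\pi^{\mu'}\bar k/N$. Since $\pi^{\mu'}$ is positive, $0<D\le\alpha$. By (1), the mean of $\varphi(r/N)$ under $\mu'$ is $g-(d_1,d_2)$, with $d_1,d_2\in[D/2,2CD]$. Now (7) gives $\eta^{\mu'}-\eta^\mu=-Nd_1<0$ and

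$$
\frac{\zeta^{\mu'}-\zeta^\mu}{N^2}=d_2+2g_1d_1-d_1^2\ge D\Big(\frac12-4C|g_1|-4C^2\alpha\Big)>0
$$

for large $N$. Thus $\mu$ is $\alpha N$-locked. ∎

**Remark 2.** Theorem 1 concerns what a stopping condition certifies. It does not say that a typical run reaches these policies. For $\beta>0$, a monotone algorithm started from a policy in which each agent uses only its own state keeps $\zeta\le N/4+N/\beta$. We have also made no attempt to optimize constants. The proof gives a small $\alpha$ and requires a very large $N$.

## 4 Joint Updates of Several Agents

Theorem 1 shows that joint updates by a small fraction of the team do not remove the poor fixed points. We now consider every update size. Let $\zeta_\beta(N,k)$ be the supremum of $\zeta^\mu$ over all local models satisfying Assumption 1, with rewards in $[0,1]$, and all $k$-stationary policies. Unlike in Section 3, the local model may depend on $N$, $k$ and $\beta$.

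**Theorem 2.** *Let $\beta>0$, let $1\le k\le N$ be integers, and put $j=N-k$. Then*

$$
\max\Big\{\frac N4,\frac{j^2}{16}\Big\}\le\zeta_\beta(N,k)\le\Big(j+\frac{\sqrt k}{2}\Big)^2+\frac j\beta .
$$

*For fixed $\beta$, it follows that $\zeta_\beta(N,k)=\Theta(N+(N-k)^2)$. If $j/\sqrt N\to\infty$ and $j/N\to0$, then $\zeta_\beta(N,k)=(1+o(1))j^2$.*

The proof is in Appendix A.6. Its examples are explicit and apply to small teams as well.

At $k=N$, the two bounds coincide at $N/4$. Centralized mean-variance policy iteration therefore has a variance guarantee on these games from every initial policy. Each agent left out of the update can add about one unit to the standard deviation. At $k=1$, the worst case has the same order as the trivial bound $N^2/4$.

## 5 Applications in Energy Management

Consider the microgrid of Hu and Xia (2025, Appendix C), with curtailment disabled. Its state consists of the wind power $y_1$, the load $y_2$ and the storage level $E\in\{0,\dots,5\}$. Wind and load follow exogenous Markov chains. The action is a discharge $b\in\{-2,\dots,2\}$ with $0\le E-b\le5$. The next level is $E-b$, and the reward is $y_1-y_2+b$.

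This model is not ergodic under every policy, because an idle battery keeps its level forever. We therefore add a disturbance. At each step and independently across microgrids, the next local state is replaced by a uniformly random one with probability $\epsilon\in(0,1)$. Assumption 1 then holds. An increasing affine change of the reward does not affect Definition 2, so we keep the original units.

**Corollary 2.** *In this model, fix $v<4(1-\epsilon)^2$. There is $\alpha>0$ such that, for all large $N$, some $\alpha N$-locked policy has $\zeta^\mu\ge vN^2$. Every policy has $\zeta^\mu\le(4+o(1))N^2$, and leaving all batteries idle gives $\zeta^\mu=O(N)$.*

*Proof.* The expected next level is $(1-\epsilon)(E-b)+5\epsilon/2$. Solving for $b$ shows that (5) holds. The wind-load process does not depend on the actions, so maximal discharging has a strictly larger average reward than idling. By Proposition 1, $\mathcal R$ is the closure of its interior.

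Maximal charging and maximal discharging are exposed by the functions $E/5$ and $-E/5$. Alternating these two rules gives a period-two orbit of distributions. Choosing its phase uniformly gives an invariant pair, whose wind-load marginal is the same in both phases.

After an undisturbed charge the level is at least 2, and after an undisturbed discharge it is at most 3. The mean action is therefore at least $2(1-\epsilon)$ in one phase and at most $-2(1-\epsilon)$ in the other. Hence $\mathcal R$ has a point with second coordinate at least $4(1-\epsilon)^2$. Apply Theorem 1 to a nearby interior point.

For the last two claims, the total of wind minus load is a sum of $N$ independent bounded variables. The total discharge lies in $[-2N,2N]$, and it is zero when the batteries are idle. ∎

For example, with $\epsilon=0.01$, a sufficiently large system has a strict local optimum with variance at least $3.9N^2$. At this optimum the batteries produce nearly the largest fluctuations that their power limits allow. Changing the risk weight does not move MV-MAPI away from it.

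## 6 Conclusion

We have studied the quality of local solutions of MV-TSGs whose agents have independent dynamics and additive rewards. Under Assumption 1, almost every local model gives strict local optima with quadratic variance in large teams. With transition-determined rewards and a nonconstant mean, these optima fill the limiting feasible region. In the worst case over local models, a linear variance bound for all fixed points requires all but $O(\sqrt N)$ agents to update together.

A useful performance bound for sequential methods must therefore rely on more than local optimality, such as the initial policy or a restriction of the policy class. The smallest team size at which Theorem 1 applies, and the largest $\alpha$ for a given target, remain open.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

*Part 1.* The laws of invariant pairs form a weakly compact convex set. Hence the set of moment pairs $(\mathbb E[mu_\lambda],\mathbb E[(mu_\lambda)^2])$ is compact and convex. The region $\mathcal R$ is its image under the homeomorphism $(z_1,z_2)\mapsto(z_1,z_2-z_1^2)$. This proves Part 1.

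We also note that $\mathcal R$ has nonempty interior if it contains $(\eta,0)$ for all $\eta$ in a nondegenerate interval. Indeed, the convex moment set then contains an arc of a parabola.

*Part 2.* Let $\lambda$ be a fixed mixture of $\sigma_+$ and $\sigma_-$, and let $m$ be the invariant distribution of $p_\lambda$. This gives the point $(mu_\lambda,0)\in\mathcal R$. By continuity, every value between the average rewards of $\sigma_+$ and $\sigma_-$ occurs. These two averages are linear functions of $u$ with disjoint nonempty supports, so they differ outside a hyperplane.

*Part 3.* Fix $(s,a)$, and let $m=m(s)$ be the empirical distribution. The expected next empirical distribution $\bar m$ lies in the polytope

$$
\sum_xm(x)\operatorname{conv}\{p(\cdot|x,b):b\in B(x)\}.
$$

Each vertex uniquely maximizes a nonempty open cone of linear functionals, and hence a generic one. It therefore equals $mp_\sigma$ for an exposed rule $\sigma$. Thus $\bar m=mp_\lambda$ for some $\lambda=\lambda(s,a)\in\Delta(\Sigma)$. By (5),

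$$
r(s,a)/N=mu_0+\bar mu_1=mu_\lambda .
$$

In the steady state of any policy, $m(s')$ has the same law as $m(s)$. Conditional independence of the local transitions gives $\mathbb E|m(s')-m(s)p_\lambda|^2\le1/N$. Every weak limit of the laws of $(m(s),\lambda(s,a))$ as $N\to\infty$ is therefore the law of an invariant pair. By compactness, $\mathcal F\subseteq\mathcal R$.

Finally, suppose that two rules have different average rewards. Dividing the agents between them in fixed proportions gives $(\eta,0)\in\mathcal F$ for all $\eta$ in a nondegenerate interval. ∎

### A.2 Proof of Lemma 2

Choose $\gamma\in(0,1)$ with $\rho/(1-\gamma)\ge\max\{6/\kappa,2M\}$. For a sequence $\boldsymbol\lambda=(\lambda_t)_{t\ge0}$ in $\Delta(\Sigma)$, define

$$
w(m,\boldsymbol\lambda)=\sum_{t\ge0}\gamma^t\varphi(m_tu_{\lambda_t}),\qquad m_0=m,\quad m_{t+1}=m_tp_{\lambda_t}.
$$

Let $\mathcal W(m)$ be the convex hull of these vectors. It is compact, because $w(m,\cdot)$ is continuous on a compact product space. It lies in $\mathbb B(R_0)$ with $R_0=2/(1-\gamma)$.

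Each $p_\lambda$ contracts the $\ell_1$ distance between distributions by a factor of at most $1-\kappa$. Therefore

$$
|w(m,\boldsymbol\lambda)-w(m',\boldsymbol\lambda)|\le(3/\kappa)\|m-m'\|_1,
$$

which proves Part 2.

Fix a unit vector $e$. By (6), some invariant pair has $\mathbb E[e\cdot\varphi(mu_\lambda)]=2\rho$. Draw $(m_0,\lambda_0)$ from its law. Recursively set $m_{t+1}=m_tp_{\lambda_t}$, and draw $\lambda_{t+1}$ from the conditional law of $\lambda$ given $m=m_{t+1}$. Every $(m_t,\lambda_t)$ has the law of the pair. Hence some realization satisfies $e\cdot w(m_0,\boldsymbol\lambda)\ge2\rho/(1-\gamma)$.

Using the same sequence from any other $m$ loses at most $6/\kappa$, so

$$
\max_{w\in\mathcal W(m)}e\cdot w\ge\frac{\rho}{1-\gamma}\qquad\text{for all }m\text{ and all unit vectors }e. \tag{10}
$$

By convex separation, $\mathcal W(m)$ contains $\mathbb B(\rho/(1-\gamma))$. This proves Part 1.

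For Part 3, choose $\boldsymbol\lambda$ maximizing $e\cdot w(m,\boldsymbol\lambda)$, and put $\lambda=\lambda_0$. Let $w'$ maximize the inner product with $e$ over $\mathcal W(mp_\lambda)$. For every $w\in\mathcal W(m)$,

$$
e\cdot w\le e\cdot\varphi(mu_\lambda)+\gamma\,e\cdot w'\le e\cdot\big(\varphi(mu_\lambda)+w'\big)-\rho,
$$

where the last inequality uses (10). ∎

### A.3 Proof of Lemma 3

Let $h$ be the generic vector that defines $\sigma_\pm$, and put

$$
h^0=\tfrac12(p_{\sigma_+}+p_{\sigma_-})h,\qquad h^1=\tfrac12(p_{\sigma_+}-p_{\sigma_-})h.
$$

There is $\delta\in(0,1]$ such that $|h^0(x)|\le1$ and $\delta\le h^1(x)\le1$ for all $x$. Set $\ell=\lceil192/\delta^2\rceil$ and $\alpha_0=\delta\varepsilon/32$.

*The tournament.* Take $t$ codewords for each message, so that $K=t|\Theta|$. We need a tournament on $[K]$ with the following property: for each message and each set of at most $2\ell$ codewords, some codeword outside the set has that label and beats every member of the set. Following Erdős (1963), orient the edges independently and uniformly. The property fails with probability at most

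$$
|\Theta|(K+1)^{2\ell}(1-4^{-\ell})^{t-2\ell},
$$

which is below one for large $t$. Fix such a tournament.

*The encoder.* Let $I$ contain $n=2^K\lfloor\varepsilon N/2^K\rfloor$ agents, so that $n\ge\varepsilon N/2$ for large $N$. Give agent $i\in I$ a sign pattern $(\xi_i^c)_{c\in[K]}\in\{\pm1\}^K$, using all patterns equally often. Let $\sigma_i^c$ be $\sigma_+$ or $\sigma_-$ according to the sign $\xi_i^c$. Part 3 follows.

Use the inner product $\langle y,z\rangle=n^{-1}\sum_{i\in I}y_iz_i$. The vectors $\xi^c$ are orthonormal, and so are the coordinatewise products $\xi^c\xi^{c'}$ with $c<c'$. Write $h(s)=(h(s_i))_{i\in I}$, and similarly for $h^0$ and $h^1$. Let $\Lambda(s)$ consist of the codewords $c$ for which

$$
|\langle\xi^c,h^0(s)\rangle|>\delta/8\qquad\text{or}\qquad|\langle\xi^c\xi^{c'},h^1(s)\rangle|>\delta/8\ \text{ for some }c'\ne c.
$$

By Bessel's inequality, at most $64/\delta^2$ codewords satisfy the first condition, and at most $64/\delta^2$ unordered pairs satisfy the second. Hence $|\Lambda(s)|\le\ell$.

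Let $C(s)$ be the set of codewords outside $\Lambda(s)$ that beat every member of $\Lambda(s)$. Applying the tournament property to $\Lambda(s)\cup\Lambda(\tilde s)$ proves Part 1.

*The decoder.* Say that $c'$ is *detected* in $s'$ if $F_{c'}(s'):=\langle\xi^{c'},h(s')\rangle\ge\delta/2$. Let $\operatorname{dec}(s')$ be the detected codeword that beats all other detected codewords, or $\bot$ if there is none.

Let $c\in C(s)$. If all agents in $I$ follow their rules $\sigma_i^c$, then

$$
\mathbb EF_{c'}(s')=\langle\xi^{c'},h^0(s)\rangle+\langle\xi^c\xi^{c'},h^1(s)\rangle .
$$

This is at least $7\delta/8$ for $c'=c$, and at most $\delta/4$ for $c'\notin\Lambda(s)\cup\{c\}$. Changing at most $\alpha_0N\le\delta n/16$ actions moves each expectation by at most $\delta/8$.

By Hoeffding's inequality, except with probability $2Ke^{-n\delta^2/128}$, the codeword $c$ is detected and every other detected codeword lies in $\Lambda(s)$. In that event $\operatorname{dec}(s')=c$. This proves Part 2. ∎

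### A.4 Proof of Lemma 4

*Part 1.* Changing at most $\alpha_0N$ actions moves the expectation of $Z_c(s')$ by at most $2\alpha_0$. It moves the expectation of $m(s')$ by at most $2\alpha_0$ in $\ell_1$. Apply Hoeffding's inequality with a further tolerance of $\alpha_0$, and recall that $3\alpha_0\le\varepsilon$. With probability $1-e^{-\Omega(N)}$, we obtain

$$
|W_c(s')-\bar w_c(s)|\le2M\varepsilon,\qquad\|m(s')-\bar m_c(s)\|_1\le\varepsilon .
$$

By usability and Lemma 2(2), the distance from $W_c(s')$ to $\mathcal W(m(s'))$ is then at most $\rho/8+\varepsilon(2M+3/\kappa)\le\rho/4$. Together with Lemma 3(2), this gives $W(s')=W_c(s')$ with probability $1-e^{-\Omega(N)}$. Both functions are bounded, so Part 1 follows.

*Parts 2 and 3.* We first prove that

$$
W(s)+\mathbb B(\rho/2)\subseteq\operatorname{conv}\{Y_c(s):c\text{ is usable at }s\}. \tag{11}
$$

Fix $s$ and a unit vector $e$, and put $m=m(s)$. Choose $w\in\mathcal W(m)$ within $\rho/4$ of $W(s)$. Take $\lambda$ and $w'$ from Lemma 2(3).

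Let $v_i(\sigma)=(p_\sigma(s_i,\cdot),u_\sigma(s_i))\in\mathbb R^{|X|+1}$. Then $|v_i(\sigma)|\le\sqrt2$ and

$$
(mp_\lambda,mu_\lambda)=\frac1N\sum_i\sum_\sigma\lambda_\sigma v_i(\sigma).
$$

Assign rules $\tau_1,\dots,\tau_G$ to the groups independently with law $\lambda$. The resulting contribution of the agents outside $I$ has the correct expectation, and its mean squared error is at most $G(2\sqrt2/G)^2=8/G$. Some assignment $\tau$ therefore has $\ell_1$ error at most $\sqrt{8(|X|+1)/G}\le\varepsilon$. The agents in $I$ add at most $3\varepsilon$, whatever rules they use. Thus every codeword $c$ with assignment $\tau$ satisfies

$$
\|\bar m_c(s)-mp_\lambda\|_1+\big|r(s,a^c(s))/N-mu_\lambda\big|\le4\varepsilon. \tag{12}
$$

Let $z\in[-1,1]$ be the contribution of the agents outside $I$ to the expected score. It depends only on $s$ and $\tau$. Choose $o\in\mathcal O$ within $\varepsilon$ of $w'-Mz\mathbf 1$, and choose $c\in C(s)$ with label $(\tau,o)$. The agents in $I$ contribute at most $\varepsilon$ to the score in absolute value, so

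$$
|\bar w_c(s)-w'|\le\varepsilon(1+2M). \tag{13}
$$

By (12), (13) and Lemma 2(2), the distance from $\bar w_c(s)$ to $\mathcal W(\bar m_c(s))$ is at most $\varepsilon(1+2M+12/\kappa)=\rho/8$. Thus $c$ is usable. The same estimates give $|Y_c(s)-\varphi(mu_\lambda)-w'|\le\rho/8$. Consequently

$$
e\cdot Y_c(s)\ge e\cdot w+7\rho/8\ge e\cdot W(s)+\rho/2 .
$$

Since $e$ was arbitrary, convex separation proves (11).

By (11), each state has at least two usable codewords. By Lemma 3(1), any two states $s,\tilde s$ have a codeword in $C(s)\cap C(\tilde s)$ with offset $o=0$. For this codeword $|W_c|\le2M$, so it is usable at both states by Lemma 2(1). This proves Part 2.

Let $\bar Y$ be the average of $Y_c(s)$ over the usable codewords. There is a constant $C_0$ with $|\bar Y-W(s)|\le C_0$. Choose $\varepsilon_0\in(0,1)$ with $\varepsilon_0C_0/(1-\varepsilon_0)\le\rho/2$. By (11), the point

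$$
W(s)-\frac{\varepsilon_0}{1-\varepsilon_0}\big(\bar Y-W(s)\big)
$$

is a convex combination of the usable $Y_c(s)$, with weights $q'$. Let $q(\cdot|s)$ be $(1-\varepsilon_0)q'$ plus $\varepsilon_0$ times the uniform distribution on the usable codewords. Part 3 holds with $q_0=\varepsilon_0/K$. ∎

### A.5 Proof of Lemma 5

Draw $c(s)\sim q(\cdot|s)$ independently for all $s\in\mathcal S$. Let $P^c$ be the matrix with rows $P_{s,a^c(s)}$, and put

$$
\bar P(s,\cdot)=\sum_cq(c|s)P^c(s,\cdot).
$$

With respect to this draw, $\mathbb EU=W$ and $\mathbb EP^\mu=\bar P$. Set $\omega=(1-\kappa^2)^N$, and note that Assumption 1 forces $|X|\ge2$.

*Step 1: concentration of $U$.* Every entry of $P_{s,a}$ is at most $(1-\kappa)^N\le\omega$, so the squares of its entries sum to at most $\omega$. The values $U(s')$ are independent and uniformly bounded. Hoeffding's inequality in each coordinate gives

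$$
|P_{s,a}U-P_{s,a}W|\le\omega^{1/4}, \tag{14}
$$

except with probability $\exp(-\Omega(\omega^{-1/2}))$.

*Step 2: concentration of two-step transitions.* Fix $s,a,s''$ and a codeword $c$. After normalization, the weights $s'\mapsto P(s'|s,a)P^c(s',s'')$ form a product distribution. Before normalization, each factor has entries at least $\kappa^2$ and total at most one. Its normalized entries are therefore at most $1-\kappa^2$, and every atom of the product is at most $\omega$.

Put

$$
l(s')=\sum_cP(s'|s,a)P^c(s',s''),\qquad\Gamma(s'')=\sum_{s'}l(s').
$$

Then $l(s')\le\omega\Gamma(s'')$, so $\sum_{s'}l(s')^2\le\omega\Gamma(s'')^2$. The entry $(P_{s,a}P^\mu)(s'')$ is a sum over $s'$ of independent terms lying in $[0,l(s')]$. It is therefore within $\omega^{1/4}\Gamma(s'')$ of its mean, except with probability $2\exp(-2\omega^{-1/2})$. Since $\sum_{s''}\Gamma(s'')=K$, these bounds together imply

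$$
\|P_{s,a}(P^\mu-\bar P)\|_1\le K\omega^{1/4}. \tag{15}
$$

There are only $e^{O(N)}$ triples $(s,a,s'')$, while $\omega^{-1/2}$ grows exponentially. For large $N$, (14) and (15) thus hold for all $s,a$ with probability at least $1/2$.

By Lemma 4, each outcome of the draw has probability at most $(1-q_0)^{|\mathcal S|}$. Different outcomes give different policies, by Lemma 3(3) and because $\sigma_+$ and $\sigma_-$ differ everywhere. Hence at least $\frac12(1-q_0)^{-|\mathcal S|}$ policies satisfy (14) and (15). Part 1 holds for each of them, and it remains to prove Part 2.

*Step 3: mixing.* Couple two copies of the chain $\bar P$ as follows. Their current states have a common usable codeword, which has weight at least $q_0$ at both. Toss an independent coin with success probability $q_0$. On failure, use the two residual transition laws. On success, both copies use the common codeword, so each agent uses the same rule in both. An agent whose two local states agree can then be kept together, and any other agent can be brought together with probability at least $\kappa$.

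Let $T=\lceil\kappa^{-1}\log(2N)\rceil$. Given $T$ consecutive successes, the copies differ with probability at most $N(1-\kappa)^T\le1/2$. Any two rows of $\bar P^T$ are therefore at total variation distance at most $1-q_0^T/2$. The same holds for $P^\mu\bar P^T$, whose rows are convex combinations of these. Note that $q_0^{-T}=N^{O(1)}$.

We have

$$
(P^\mu)^{T+1}-P^\mu\bar P^T=\sum_{t=0}^{T-1}(P^\mu)^t\,\big[P^\mu(P^\mu-\bar P)\big]\,\bar P^{\,T-1-t}.
$$

By (15), each row of this matrix has $\ell_1$ norm at most $TK\omega^{1/4}$. For large $N$, any two rows of $(P^\mu)^{T+1}$ are thus at total variation distance at most $1-q_0^T/4$. This matrix contracts the oscillation of any function by the same factor. Summing the geometric series gives

$$
\sum_{t\ge0}\|(P^\mu)^t\psi-\pi^\mu\psi\|_\infty\le8(T+1)q_0^{-T}\|\psi\|_\infty=N^{O(1)}\|\psi\|_\infty .
$$

This proves Part 2. ∎

### A.6 Proof of Theorem 2

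*Upper bound.* Let $\mu$ be $k$-stationary. The steady-state law $\nu_i$ of $(s_i,a_i)$ satisfies

$$
\sum_b\nu_i(y,b)=\sum_{x,b}\nu_i(x,b)p(y|x,b).
$$

Hence the local policy that plays $b$ at $x$ with probability proportional to $\nu_i(x,b)$ has steady-state law $\nu_i$. Form $\mu'$ by letting agents $1,\dots,k$ switch to these local policies.

Under $\mu'$, these agents follow independent chains. Their total reward has its old mean, and its variance is at most $k/4$. The total reward of the other agents and its old mean both lie in $[0,j]$. By the triangle inequality in $L^2$,

$$
\mathbb E_{\mu'}(r-\eta^\mu)^2\le(j+\sqrt k/2)^2,\qquad\text{and also}\qquad\eta^\mu-\eta^{\mu'}\le j.
$$

Apply (1) to the surrogate reward of $\mu$. Since $\mu$ is $k$-stationary,

$$
\eta^{\mu'}-\beta\,\mathbb E_{\mu'}(r-\eta^\mu)^2\le\eta^\mu-\beta\zeta^\mu .
$$

Rearranging gives the upper bound.

*The lower bound $N/4$.* Let $X=\{0,1\}^2$, with actions $0$ and $1$. The first coordinate of the next state is a fresh fair bit. Independently, the second equals the action with probability $2/3$. The reward is the first coordinate of the current state. Every policy has $\zeta^\mu=N/4$ and $A_f^\mu=0$.

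*The quadratic lower bounds.* Let $j\ge1$. For integers $T\ge2$ and $1\le t\le N/2$, put $\bar t=t/T$ and $v=\bar t^{\,2}(T-1)$. We show that

$$
\bar t+\sqrt v\le j\quad\Longrightarrow\quad\zeta_\beta(N,k)\ge v. \tag{16}
$$

Local states and actions are pairs (label, load) in $\{0,\dots,T\}\times\{0,1\}$. For now, the next local state equals the action. The local reward is minus the load of the action. Adding one puts it in $[0,1]$ and changes neither the variance nor the advantages.

Fix profiles $z^0,\dots,z^T$ such that all agents have label $l$ in $z^l$. The total load is $t$ in $z^0$, $N$ in $z^T$, and zero in the other profiles. Call all remaining joint states *irregular*. Define

$$
\mu(z^l)=z^{(l+1)\bmod T}\quad(l<T),\qquad\mu(z^T)=z^1,\qquad\mu(s)=z^T\quad(s\text{ irregular}).
$$

The only recurrent class is $\{z^0,\dots,z^{T-1}\}$. Hence $\eta^\mu=-\bar t$, $\zeta^\mu=v$ and $J=-\bar t-\beta v$.

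The surrogate reward at total load $y$ is $f_y=-y-\beta(y-\bar t)^2\le0$, and $f_0\ge J$. Normalize its value function by $V(z^0)=0$. The Poisson equation gives

$$
V(z^T)=0,\qquad V(z^l)\ge V(z^{T-1})=f_t-J\quad(0\le l\le T),\qquad V(s)=f_N-J\quad(s\text{ irregular}).
$$

A deviation by between $1$ and $k\le N-1$ agents leaves some agent with the prescribed label. It therefore leads to an irregular state. At a state $z^l$, its advantage is at most

$$
-J+f_N-f_t\le\bar t+\beta v-(N-t)-\beta(N-t)^2<0,
$$

because $\bar t\le t/2$, $v\le t^2/4$ and $t\le N-t$.

At an irregular state, at least $j$ agents still choose load one. The total load is then some $y\ge j\ge\bar t+\sqrt v$, and the advantage is

$$
f_y-J=-(y-\bar t)-\beta\big((y-\bar t)^2-v\big)<0.
$$

Now replace each local transition by a uniform draw with a small probability $\epsilon>0$, so that Assumption 1 holds. The unperturbed chain has a single recurrent class. Its invariant distribution and normalized value function therefore solve nonsingular linear systems, and they are continuous at $\epsilon=0$. The finitely many strict inequalities persist for small $\epsilon$, and the variance tends to $v$. This proves (16).

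Taking $T=2$ and $t=\lceil j/2\rceil$ gives $\bar t+\sqrt v=t\le j$ and $v\ge j^2/16$.

Finally, suppose that $j/\sqrt N\to\infty$ and $j/N\to0$. Fix $T$ and take $t=\lfloor jT/(1+\sqrt{T-1})\rfloor$, which lies in $[1,N/2]$ for large $N$. Then (16) gives

$$
\liminf\frac{\zeta_\beta(N,k)}{j^2}\ge\frac{T-1}{(1+\sqrt{T-1})^2}.
$$

The right side tends to one as $T\to\infty$, and the upper bound is $(1+o(1))j^2$. ∎
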